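# Multi-Level Associative Memories Without Spurious States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Associative memories based on sparse constraints can store exponentially many structured patterns and correct a linear number of errors. These guarantees apply near the stored patterns. Elsewhere the network may stop in a spurious state. We show that spurious states can be avoided in a classical Hopfield network of $N$ binary neurons with bounded degree and bounded integer weights. Our network has $2^{\Omega(N)}$ fixed points: one for each pattern of a structured family, and one reject state. Every fixed point is restored after $\Omega(N)$ adversarial errors, under any order of asynchronous updates. Given the constraint graph, the patterns are learned from $O(\log N)$ uniformly random examples.

The construction couples a locally testable code to $\Theta(\log N)$ levels of decreasing size. We also prove that structure at all scales is necessary. If a network with bounded degree and bounded integer weights has at least two fixed points, all with basins of linear radius, then it contains expanders at every scale from constant to linear size.

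## I. Introduction

A neural associative memory stores patterns as fixed points of its dynamics. It should learn them from examples, hold many of them, and restore each one from a corrupted version. It should also have no other fixed points, since otherwise the state in which it settles may mean nothing.

Hopfield's network [1] holds only $O(N/\log N)$ random patterns exactly [2], and it has many spurious states [3]–[5]. The capacity problem can be overcome by storing patterns that satisfy sparse constraints. Salavati and Karbasi [6] did so with a two-level network, in which a global level takes over when the local level fails. Later work combined exponential capacity with the correction of a linear number of errors [7], [10].

Spurious states are harder to remove. Sparse networks obtain large basins from expansion, and expansion tends to produce a rugged energy landscape [14]. Even with only two memories, there is a ridge between their basins. On the ridge the macroscopic forces cancel, so irregularities in the wiring can trap the dynamics. A neuron with a bounded number of neighbors cannot tell which side of the ridge the network is on.

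We remove this obstacle by extending the local-then-global design of [6] to logarithmically many levels. Each level summarizes the one below it and can break a tie there. The last level is a single bit, which cannot be tied. We obtain two results.

1. For every large $N$ there is a Hopfield network with bounded degree and bounded integer weights that has $2^{\Omega(N)}$ fixed points, **each** with a basin of radius $\Omega(N)$. Apart from one reject state, they represent exactly the patterns of a structured family (Theorems 2 and 3).
2. Suppose that a network with bounded degree and bounded integer weights has at least two fixed points, all with basins of radius at least $r$. Then for every $t\le r$ it contains an expander on $\Theta(t)$ neurons (Theorem 4).

Section II gives the model and reviews earlier work. Section III describes the patterns and how they are learned. Section IV constructs the network, and Section V gives its capacity. Section VI proves the converse, and Section VII lists open questions.

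## II. Problem Formulation

A *Hopfield network* has states $w\in\{0,1\}^N$ and energy
$$E(w)=\sum_i\theta_iw_i-\sum_{i<j}W_{ij}w_iw_j,$$
where the weights $W_{ij}$ and thresholds $\theta_i$ are integers. It is *$B$-bounded* if $|\theta_i|+\sum_j|W_{ij}|\le B$ for every $i$, where $W_{ji}=W_{ij}$. This bounds both degrees and weights. The number $N$ counts all neurons, including hidden ones.

A neuron may flip when doing so strictly lowers $E$. This is the usual threshold rule, with no change on a tie. A *trajectory* is any sequence of such flips, continued until it reaches a *fixed point*, where no flip is possible. In a $B$-bounded network every trajectory has at most $BN$ flips.

A fixed point has *radius at least $r$* if every trajectory that starts within Hamming distance $r$ of it ends there. Both the errors and the update order are therefore adversarial.

Patterns are described by a *constraint graph*. This is a loopless multigraph on $n$ vertices with maximum degree at most $\Delta\ge1$. Each vertex carries a symbol in $\mathbb F_2^\ell$, and each edge has a table of allowed pairs of symbols. Let $e(y)$ be the number of edges violated by an assignment $y$. The pattern set is $\mathcal X=\{y:e(y)=0\}$. A vertex is *improvable* at $y$ if changing its symbol alone can lower $e(y)$.

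**Definition 1.** For $0<\gamma\le1$, a constraint graph is *$\gamma$-sound* if:

- any two patterns differ in more than $3\gamma n$ symbols;
- every $y$ with $e(y)\le\gamma n$ has at least $\gamma e(y)$ improvable vertices.

Making improvements one at a time shows that in a $\gamma$-sound graph
$$e(y)\le\gamma n\quad\Longrightarrow\quad \operatorname{dist}(y,\mathcal X)\le e(y).\tag{1}$$
Soundness places no condition on assignments with more than $\gamma n$ violations. The function $e$ may have many local minima among them.

### A. Related Works

Mixture and spin-glass states of the Hebbian network are analyzed in [3]. Their number can be exponential [5], and unlearning was proposed to suppress them [4].

For structured patterns, [6] and [7] obtain exponential capacity from learned linear constraints, and [7] corrects a linear number of random errors. Mazumdar and Rawat [8] learn sparse constraints that correct $N/\mathrm{polylog}\,N$ adversarial errors. Hillar and Tran [9] store $2^{\Omega(\sqrt N)}$ noise-tolerant patterns in a Hopfield network. Lucas and Krotov [11] study the learning of parity-check codes by dense associative memories.

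The closest result is that of Chaudhuri and Fiete [10]. Using expander codes [12], they build sparse Hopfield networks with exponentially many states that tolerate a constant fraction of errors. To our knowledge, no earlier construction combines exponential capacity with a basin of linear radius around *every* fixed point.

We use several ideas from earlier work. The patterns come from the locally testable codes of Dinur, Evra, Livne, Lubotzky and Mozes [15]; see also [16]. Cascades of geometrically shrinking expanders appear in Spielman's codes [13]. Lemma 5 adapts the look-ahead gadgets of local search reductions [19] to bounded degree and bounded weights. Theorem 4 is related to results that partition graphs of large girth under degree constraints [20]. Our main contributions are the coupling between levels in (3), the classification of its stable states, and Theorem 4.

## III. Learning Algorithm

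The learning rule is local. It assumes that the graph is given, and it learns the tables.

> **Algorithm 1.** Start with an empty table on each edge. When an example $x$ is presented, add $(x_u,x_v)$ to the table of every edge $uv$.

**Theorem 1.** There are constants $\Delta,\ell,\gamma$ and an infinite increasing sequence of sizes $n$, with bounded consecutive ratios, for which the following holds. There are a graph of maximum degree $\Delta$ and a linear space $\mathcal X\subseteq(\mathbb F_2^\ell)^n$ with $|\mathcal X|\ge2^n$. Given the graph and $O(\log n)$ independent uniform elements of $\mathcal X$, Algorithm 1 returns, with probability at least $1-1/n$, a $\gamma$-sound constraint graph whose pattern set is $\mathcal X$.

The code and the idea of its analysis are due to [15]. We include the argument because we need it in the form of Definition 1 and for the learned tables. It uses two published facts.

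**Fact A** [15]. There are $\delta_0,\kappa>0$ and an integer $d_0$ such that, for every large multiple $D$ of $d_0$, some linear code $\mathcal C\subseteq\mathbb F_2^D$ has rate at least $0.9$, relative distance at least $\delta_0$, and the following property. If $X$ and $Y$ are $D\times D$ matrices, with the rows of $X$ and the columns of $Y$ in $\mathcal C$, then some $U\in\mathcal C\otimes\mathcal C$ satisfies
$$\kappa D\big(\#\{\text{rows where }U\ne X\}+\#\{\text{columns where }U\ne Y\}\big)\le\#\{(a,b):X_{ab}\ne Y_{ab}\}.$$

**Fact B** [17]. Fix a prime $p\equiv1\pmod4$. For every large prime $q\equiv1\pmod{4p}$, the group $G=\mathrm{PSL}_2(q)$ has a $(p+1)$-regular Cayley graph whose nontrivial eigenvalues have absolute value at most $2\sqrt p$.

*Proof of Theorem 1.* Put $\lambda_0=\min(\kappa,\delta_0)/8$. Choose $p$ with $2\sqrt p/(p+1)\le\lambda_0$. Repeat all generators equally often to obtain a list $g_1,\dots,g_D$, where $D\ge5$ is admissible in Fact A.

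The vertex set is $G\times\{0,1\}^2$, so $n=4|G|$. Symbols are matrices in $\mathcal C\otimes\mathcal C$. For $g\in G$, $i\in\{0,1\}$ and $a,b\in[D]$ there are two kinds of edges:

- $(g,0,i)$ and $(g_ag,1,i)$ must agree in row $a$;
- $(g,i,0)$ and $(gg_b,i,1)$ must agree in column $b$.

Thus $\Delta=2D$. Let $\mathcal X$ be the resulting pattern set and let $\mathbf A$ be the adjacency matrix. The edges of each kind form two bipartite double covers of a Cayley graph. Hence every $t\ge0$ supported on at most $\lambda_0|G|$ vertices satisfies
$$\langle t,\mathbf At\rangle\le4\lambda_0D\|t\|^2.\tag{2}$$
Set $\gamma=\min(1/(4D),\lambda_0/12)$.

*Size.* A triple $(g,a,b)$ defines a square with corners $(g,0,0)$, $(g_ag,1,0)$, $(gg_b,0,1)$ and $(g_agg_b,1,1)$. Each vertex lies in one square for each $(a,b)$. Assign a bit to every square, and require the matrix seen at each vertex to lie in $\mathcal C\otimes\mathcal C$. Distinct solutions give distinct patterns. Therefore
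$$\dim\mathcal X\ge(1-4\cdot0.19)|G|D^2\ge n.$$

*Distance.* A nonzero symbol has at least $\delta_0D$ nonzero rows and at least $\delta_0D$ nonzero columns. The indicator $t$ of the support of a nonzero pattern thus satisfies $\langle t,\mathbf At\rangle\ge2\delta_0D\|t\|^2$. By (2), the support has more than $\lambda_0|G|\ge3\gamma n$ vertices.

*Implication (1).* Suppose that $0<e(y)\le\gamma n$ and no vertex is improvable. Let $t(v)$ be the number of violated edges at $v$. Form $X$ from the rows, and $Y$ from the columns, that the neighbors of $v$ require.

If $X_{ab}\ne Y_{ab}$, then one of the two edges of that square not incident with $v$ is violated. Fact A and the optimality of $y_v$ give
$$\kappa D\,t(v)\le\#\{(a,b):X_{ab}\ne Y_{ab}\}\le(\mathbf At)(v).$$
The support of $t$ has at most $2\gamma n\le\lambda_0|G|$ vertices. Multiplying by $t(v)$ and summing contradicts (2). So an improvement is always available, and (1) holds.

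*The learned tables.* By linearity, each pair that occurs on an edge in some pattern occurs with probability at least $4^{-\ell}$. After $O(\log n)$ examples, all such pairs have been seen with probability at least $1-1/n$. The learned violation count $e'$ then satisfies $e'\ge e$ and vanishes exactly on $\mathcal X$.

Let $e'(y)\le\gamma n$. By (1), $y$ differs from a pattern $x$ on a set $Z$ of at most $\gamma n$ vertices. By (2), at least half of the vertices of $Z$ have fewer than $\delta_0D$ edges into $Z$.

For such a vertex $v$, the matrix $y_v-x_v$ has at least $2\delta_0D$ nonzero rows and columns in total. Restoring $x_v$ therefore repairs more than $\delta_0D$ edges and breaks fewer than $\delta_0D$. Since $e'(y)\le2D|Z|$, at least $e'(y)/(4D)\ge\gamma e'(y)$ vertices are improvable for $e'$. ∎

## IV. Multi-level Network Architecture

**Theorem 2.** For all $\Delta,\ell,\gamma$ there are constants $B$ and $\delta>0$ with the following property. For every $\gamma$-sound constraint graph with sufficiently many vertices $n$, there is a $B$-bounded Hopfield network on $N=\Theta(n)$ neurons such that:

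1. It has exactly $|\mathcal X|+1$ fixed points. For each $x\in\mathcal X$ there is one that displays $x$ on $n\ell$ designated neurons. The remaining one is a reject state.
2. Every fixed point has radius at least $\delta N$.

We first define an energy $H$ with bounded interactions, together with moves that change a bounded number of bits. We determine its stable configurations and their barriers. We then realize it with pairwise weights and single flips.

### A. The levels

Fix
$$K=2\Delta+2,\qquad R=4K,\qquad A=\lceil2R\Delta/\gamma\rceil,\qquad\tau=\frac1{4KR}.$$
Let $d$ be a large integer. In Lemmas 1–4, $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly in $n$, the level and the configuration. We then fix $d$ and take $n$ large.

Level $j$, for $0\le j\le J$, has $M_j=R^{J-j}d$ *sites*. We choose $J$ minimal with $M_0\ge\Delta n$. Then $M_0<R\Delta n$ and $J=\Theta(\log n)$. Each site $i$ has a two-valued *spin* $z_i$.

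- The sites of level $0$ are *flags*. A flag is *lowered*, with spin $+1$, or *raised*, with spin $-A$. Each edge of the constraint graph has its own flag. The remaining flags belong to no edge.
- In levels $1,\dots,J$ the spins are $\pm1$.
- All sites of level $J$ share one spin, the *apex*.

For every $k$ there is a $d$-regular bipartite multigraph with $k$ vertices on each side and nontrivial singular values at most $2\sqrt d$ [18]. To join level $j$ to level $j-1$, take this graph with $k=M_j$ and make $R$ copies of each vertex on one side. Counting multiplicity, a site has $Rd$ *children* in the level below and $d$ *parents* in the level above. Each edge multiplicity is at most $d/k+2\sqrt d=o(d)$.

For a site $i$ above level $0$, let $S_i$ be the sum of its children's spins, and put $\mu_i=S_i/(Rd)$. A *configuration* consists of an assignment $y$ and all the spins. Let $|y|$ be the number of nonzero symbols. Let $u$ be the number of violated edges whose flags are lowered. With $P=(K+2)(A+1)d$, define
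$$H=|y|+Pu+\sum_{j=1}^J\ \sum_{i\in\text{level }j}\big(|S_i|-Kz_iS_i\big).\tag{3}$$

The term $|S_i|$ drives the mean of a level toward zero, where it exerts almost no force on the level above. This continues unless the level above has itself taken a side.

A *move* either changes one spin, or changes one symbol $y_v$ together with any of the flags on edges at $v$. A configuration is *stable* if no move lowers $H$.

For $x\in\mathcal X$, let $\zeta^x$ be the configuration with $y=x$ and all spins positive. Let $\zeta^\perp$ have $y=0$ and all spins negative.

### B. Stable configurations

Let $m_j$ be the mean spin of level $j$, and let $f$ be the number of raised flags. Since $m_0=1-(A+1)f/M_0$, the choice of $A$ gives
$$m_0\ge-1\quad\Longrightarrow\quad f\le\gamma n.\tag{4}$$

Averaging over children or over parents preserves means and multiplies variances by at most $4/d$. Chebyshev's inequality gives two mixing properties.

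- **(M1)** All but an $o(1)$ fraction of the sites in a level adjacent to level $j$ see an average spin $m_j+o(1)$ among their neighbors in level $j$.
- **(M2)** Let $Z$ have density $o(1)$ in level $j$, and fix $a>0$. Only $o(|Z|)$ sites of an adjacent level have a fraction $a$ or more of their neighbors in level $j$ inside $Z$.

A move is *cleaning* if it decreases $f$ and leaves $u=0$.

**Lemma 1.** A stable configuration has $u=0$. If also $f\le\gamma n$, there is a family of at least $\gamma f/2$ cleaning moves in which each flag is changed at most twice.

*Proof.* Raising a flag changes the double sum in (3) by at most $(K+1)(A+1)d<P$. Hence $u=0$.

If at least $f/2$ raised flags do not belong to violated edges, each can be lowered on its own. Otherwise $f/2\le e(y)\le f\le\gamma n$, so at least $\gamma f/2$ vertices are improvable. For each such vertex, improve its symbol and leave raised exactly those flags at it whose edges are then violated. This move is cleaning, and each edge has two endpoints. ∎

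For $s=\pm1$, call a level *$s$-pure* if all but an $o(1)$ fraction of its spins have sign $s$. The next lemma rules out stable configurations on the ridge.

**Lemma 2.** In a stable configuration, all levels are $s$-pure for the same $s$.

*Proof.* Put $m_{-1}=0$. For $0\le j<J$, define the force on level $j$ by
$$F_j=K(Rm_{j-1}+m_{j+1}).$$
Call a site $v$ of level $j$ *typical* if:

- $\mu_v=m_{j-1}+o(1)$, when $j\ge1$;
- its parents have average spin $m_{j+1}+o(1)$;
- all but an $o(1)$ fraction of its parents $i$ have $\mu_i=m_j+o(1)$.

By (M1) and Markov's inequality, all but an $o(1)$ fraction of the sites are typical.

Consider a move that leaves $u=0$ and changes only typical spins of level $j$. Let their increments be $t_v$, and put $t=\sum t_v$. There are at most $\Delta$ of them. Summing the changes in (3), and using $|S+S'|-|S|\le|S'|$, gives
$$H_{\rm new}-H\le d\Big(\sum|t_v|-tF_j\Big)+o(d).\tag{5}$$
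The move changes each $\mu_i$ by $o(1)$. If $|m_j|\ge\tau$, then for all but $o(d)$ of the parent edges involved, $S_i$ has the sign of $m_j$ both before and after the move. In that case
$$H_{\rm new}-H=dt\,(\operatorname{sgn}m_j-F_j)+o(d).\tag{6}$$

We deduce three rules for $0\le j<J$.

**(P1)** *If $sF_j\ge K/2$, then level $j$ is $s$-pure. When $j=0$ and $s=+1$, we also assume $m_0\ge-1$.*

Except in the case $j=0$, $s=+1$, a typical spin of sign $-s$ could be changed on its own. By (5), this would lower $H$. In the remaining case, a cleaning move has $t\ge A+1$ and $\sum|t_v|\le\Delta(A+1)$. Since $K/2>\Delta$, stability and (5) force every cleaning move to change an atypical flag. Lemma 1 and (4) then give $f=o(n)$.

**(P2)** *If $\tau\le sm_j\le1$, then $sF_j\ge1-o(1)$.*

A fraction of the spins bounded away from zero has sign $s$. So there is a move on typical sites that leaves $u=0$ and has $st\le-2$. It is a single spin change, except when $j=0$ and $s=-1$, where Lemma 1 and (4) supply a cleaning move. Now apply stability and (6).

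**(P3)** *If $sm_j\ge1/(2K)$, then level $j+1$ is $s$-pure.*

If $j+1<J$, then $sF_{j+1}\ge R/2-K=K$, and (P1) applies. If $j+1=J$, an apex of sign $-s$ could lower $H$ by flipping.

Now let $j$ be the smallest index with $|m_j|\ge\tau$. It exists because $|m_J|=1$. Let $s$ be the sign of $m_j$. We claim that levels $j,\dots,J$ are $s$-pure. This is clear if $j=J$, so assume $j<J$.

If $sm_j\le1$, then (P2) and $KR|m_{j-1}|\le1/4$ give
$$sm_{j+1}\ge\frac{3/4-o(1)}K\ge\frac1{2K}.$$
If $sm_j>1$, then (P3) again gives $sm_{j+1}\ge1/(2K)$. Repeated use of (P3) shows that every level above $j+1$ is $s$-pure.

Level $j+1$ is either the apex, which then has sign $s$, or satisfies $sF_{j+1}\ge K-o(1)$. In both cases it is $s$-pure. Consequently $sF_j\ge K-1/4-o(1)$, and (P1) makes level $j$ $s$-pure. This proves the claim.

If $j>0$, then also $sF_{j-1}\ge K-1/4-o(1)$. Since $|m_{j-1}|<\tau$, rule (P1) applies and makes level $j-1$ $s$-pure. This contradicts $|m_{j-1}|<\tau$. Hence $j=0$. ∎

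Next we show that not even one exceptional spin survives.

**Lemma 3.** Every stable configuration is $\zeta^\perp$ or $\zeta^x$ for some $x\in\mathcal X$.

*Proof.* Take $s$ from Lemma 2, and let $Z$ be the set of sites of sign $-s$. It has density $o(1)$ in each level and misses level $J$.

Call a site above level $0$ *weak* if $s\mu_i<1/2$. At least a fraction $1/(2(A+1))$ of its children then lie in $Z$. Call a site *bad* if it is weak or lies in $Z$. Call it *exposed* if it is weak or if more than a fraction $1/(2K\Delta)$ of its parents are bad.

By (M2), there are $o(|Z|)$ weak sites, and the bad sites have density $o(1)$ in each level. A second application of (M2) shows that there are $o(|Z|)$ exposed sites.

Consider a move that leaves $u=0$ and changes only unexposed spins. Suppose that it either gives one site of $Z$ the sign $s$, or is cleaning with $s=+1$. Its total increment $t$ has sign $s$, and $|t|\ge|t_v|$ for each changed site $v$.

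A parent that is not bad has spin $s$, and its sum $S_i$ has sign $s$ before and after the move. Each edge from $v$ to such a parent changes $H$ by $-(K-1)st_v$. An edge to a bad parent adds at most $2K|t_v|$ to this value. The parents therefore contribute at most
$$-(K-1)d|t|+\Delta\cdot\frac d{2K\Delta}\cdot2K|t|=-(K-2)d|t|.$$
If the changed site is above level $0$, its own term decreases because it is not weak. The term $|y|$ increases by at most one. So the move lowers $H$, which is impossible.

Thus every site of $Z$ above level $0$ is exposed. If $s=-1$, so is every site of $Z$ in level $0$. If $s=+1$, every cleaning move changes an exposed flag, and Lemma 1 bounds $f$ by $4/\gamma$ times the number of exposed flags. In both cases $|Z|\le o(1)|Z|$, so $Z$ is empty.

If $s=+1$, all flags are lowered and $u=0$, so $y\in\mathcal X$. If $s=-1$, all flags are raised, so $H$ depends on $y$ only through $|y|$. Stability then gives $y=0$. ∎

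### C. Energy barriers

We write configurations in bits, using $\ell$ bits per symbol and one bit per spin. The apex is a single bit.

**Lemma 4.** Let $\zeta$ be $\zeta^\perp$ or some $\zeta^x$. Consider a sequence of configurations that starts at $\zeta$, changes at most $n/(A+1)$ bits per step, and satisfies $H\le H(\zeta)+n$ throughout. If it ends in a stable configuration, it ends at $\zeta$.

*Proof.* Each term of the double sum in (3) is at least $-(K-1)|S_i|$. Levels $j\ge2$ therefore contribute at least
$$H_*=-(K-1)Rd\sum_{j\ge2}M_j,$$
with equality at $\zeta$. By (M1), the mean of $|\mu_i|$ on level $1$ is $|m_0|+o(1)$. So every configuration satisfies
$$H\ge H_*-(K-1)dM_0\big(|m_0|+o(1)\big)+Pu.\tag{7}$$

If $\zeta=\zeta^\perp$, then $H(\zeta)=H_*-(K-1)dM_0A$. By (7), $|m_0|\ge A-o(1)>1$ throughout the sequence. Lemma 3 identifies the endpoint as $\zeta^\perp$.

If $\zeta=\zeta^x$, then $H(\zeta)\le H_*-(K-1)dM_0+n$. By (7),
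$$Pu+(K-1)dM_0(1-|m_0|)\le o(dn).\tag{8}$$
Hence $|m_0|\ge1-o(1)$. One step changes $m_0$ by at most $1$, so $m_0$ stays positive. Then (8) gives $f=o(n)$ and $u=o(n)$, and so $e(y)\le f+u\le\gamma n$.

By (1), $y$ is always within distance $\gamma n$ of a pattern. A step changes at most $\gamma n$ symbols, and patterns are more than $3\gamma n$ apart. That pattern is therefore always $x$. Lemma 3 identifies the endpoint as $\zeta^x$. ∎

### D. Realization by threshold neurons

**Lemma 5.** Let $H$ be a function of $M$ bits. Suppose that it is a sum of integer terms of absolute value at most $q$, each depending on at most $q$ bits, with each bit in at most $q$ terms. Suppose that moves flip prescribed sets of at most $q$ bits, with each bit in at most $q$ sets.

For every $\varepsilon>0$ there are an $O(1)$-bounded Hopfield network on $\Theta(M)$ neurons, an increasing affine rescaling $\widehat E$ of its energy, and maps $\sigma$ and $\pi$ with $\pi(\sigma(\zeta))=\zeta$, such that:

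1. Every fixed point is $\sigma(\zeta)$ for a stable $\zeta$. The state $\sigma(\zeta)$ displays $\zeta$ on $M$ designated neurons.
2. $\widehat E(w)\ge H(\pi(w))-\varepsilon M$ for all $w$, and $\widehat E(\sigma(\zeta))\le H(\zeta)+\varepsilon M$ for all $\zeta$.
3. Flipping one neuron changes $\widehat E$ by $O(1)$ and changes $O(1)$ bits of $\pi(w)$.

The implied constants depend only on $q$ and $\varepsilon$.

*Proof.* **Step 1: single flips.** Introduce a bit $b_T$ for each move $T$, and bits $a_i,r_i,c_i$ for each original bit $i$. Put
$$a_i'=a_i\oplus\bigoplus_{T\ni i}b_T,\qquad \pi_i=\begin{cases}a_i'&\text{if }c_i=0,\\ r_i&\text{if }c_i=1.\end{cases}$$
With brackets denoting indicators, define
$$\Phi=(4q+2)H(\pi)+(2q+1)\sum_Tb_T+\sum_i\Big[c_i\ne\bigvee_{T\ni i}b_T\Big]+\sum_i[r_i\ne a_i'].$$
Suppose that no single flip lowers $\Phi$.

- If $r_i\ne a_i'$, we could flip $r_i$ when $c_i=0$, or $a_i$ when $c_i=1$. This preserves $\pi$ and lowers $\Phi$. Hence $r=a'$.
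- Flipping $c_i$ now preserves $\pi$. Hence $c_i=\bigvee_{T\ni i}b_T$.
- If $b_T=1$, then $c_i=1$ on $T$. Clearing $b_T$ preserves $\pi$, gains $2q+1$ and costs at most $2q$. Hence $b=0$.

Thus $c=0$ and $a=r=\pi$. Setting $b_T=1$ now applies the move $T$ to $\pi$ and adds at most $4q+1$ to the last three sums. So $\pi$ is stable.

In all states $\Phi\ge(4q+2)H(\pi)$. Equality holds when $b=0$, $c=0$ and $a=r$.

**Step 2: pairwise weights.** Let $\xi$ collect the bits of Step 1. Expanding each local term of $\Phi$ from its maximum value gives
$$\Phi(\xi)=\text{const}-\sum_\alpha\omega_\alpha[k_\alpha(\xi)=0].$$
Here each *template* $\alpha$ prescribes the values of boundedly many bits. The weight $\omega_\alpha$ is a bounded positive integer. The function $k_\alpha$ counts the bits that disagree with $\alpha$, so it is affine in $\xi$.

Call a bit *unhappy* if flipping it lowers $\Phi$. Order the bits, and call a bit a *leader* if it is unhappy and shares no template with an earlier unhappy bit. Whether $i$ is a leader depends on a bounded set of bits, which we take to include $i$.

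For each assignment $\beta$ to that set which makes $i$ a leader, introduce a neuron $g_\beta$. Let $k_\beta$ count the disagreements with $\beta$. Write $\beta\to\alpha$ if $\alpha$ involves $i$ and disagrees with $\beta$ at $i$. Introduce also a neuron $h_\alpha$ for each template, and define
$$E=\Lambda\sum_\alpha\omega_\alpha h_\alpha(k_\alpha-1)+\Lambda'\sum_\beta g_\beta(2k_\beta-1)-2\sum_{\beta\to\alpha}g_\beta h_\alpha+\sum_\alpha h_\alpha.\tag{9}$$
This is a quadratic energy of bounded degree. Choose the integer constant $\Lambda'$ large, and then $\Lambda$ much larger.

At a fixed point, the coefficient of $g_\beta$ in (9) forces $g_\beta=[k_\beta=0]$. The coefficient of $h_\alpha$ forces $h_\alpha=1$ if $k_\alpha=0$, and $h_\alpha=0$ if $k_\alpha\ge2$. If $k_\alpha=1$, then $h_\alpha=1$ exactly when the disagreeing bit is a leader.

Suppose that some bit is unhappy, and let $i$ be the first one. It is a leader, and no other leader shares a template with it. For a template involving $i$, we therefore have $h_\alpha=1$ exactly when all its other bits agree with $\xi$. Hence
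$$h_\alpha(k_\alpha-1)=-[k_\alpha=0]$$
for these templates, both before and after $i$ is flipped. The flip lowers the first term of (9) by at least $\Lambda$ and changes the others by $O(\Lambda')$. This contradicts the assumption of a fixed point.

So no bit is unhappy, and Step 1 applies. Moreover, $g=0$ and $h_\alpha=[k_\alpha=0]$. Define $\sigma(\zeta)$ by these last two conditions together with $a=r=\zeta$, $b=0$ and $c=0$. This proves the first assertion.

In all states $h_\alpha(k_\alpha-1)\ge-[k_\alpha=0]$, with equality at $\sigma(\zeta)$. The last three terms of (9) have total absolute value $O(\Lambda'M)$. Let $\widehat E$ be $E/((4q+2)\Lambda)$ plus the appropriate constant. For large $\Lambda$, the second assertion follows. The third follows from the bounded degrees and weights. ∎

*Proof of Theorem 2.* Fix $d$ large enough for Lemmas 1–4. The energy (3) and its moves satisfy the hypotheses of Lemma 5, with $M=\Theta(n)$ and constant $q$. Choose the constant $\varepsilon$ so that $2\varepsilon M\le n/2$. By Lemmas 3 and 5, every fixed point is $\sigma(\zeta^\perp)$ or some $\sigma(\zeta^x)$.

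Let $\zeta$ be $\zeta^\perp$ or any $\zeta^x$. Let $w_0,w_1,\dots$ be a trajectory starting within distance $\delta N$ of $\sigma(\zeta)$. Energy decreases along it, so for a small enough constant $\delta$,
$$H(\pi(w_k))\le\widehat E(w_0)+\varepsilon M\le H(\zeta)+2\varepsilon M+O(\delta N)\le H(\zeta)+n.$$
The sequence $\zeta,\pi(w_0),\pi(w_1),\dots$ changes $O(\delta N)$ bits in its first step and $O(1)$ bits in each later step. For small $\delta$ and large $n$, Lemma 4 applies. The trajectory therefore ends at $\sigma(\zeta)$. In particular, $\sigma(\zeta)$ is a fixed point, and its radius is at least $\delta N$. ∎

### E. Some remarks

Errors may affect any neurons. Since the upper levels are small, the adversary can overwrite the apex and all but a constant number of the levels. Near a memory, the large lower levels repair them. The apex is needed only to break ties among the levels below it.

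At a fixed point, the apex tells whether the network has recalled a pattern or rejected the input. For a starting state far from all memories, we do not claim that a recalled pattern is the nearest one.

The constants are very large, mainly because Lemma 5 enumerates local assignments. The construction establishes what is possible asymptotically and is not a practical design.

## V. Pattern Retrieval Capacity

**Theorem 3.** There are constants $B$ and $c,\delta>0$ such that, for every sufficiently large $N$, some $B$-bounded Hopfield network on $N$ neurons has at least $2^{cN}$ fixed points, all of radius at least $\delta N$. Every trajectory reaches one of them within $BN$ flips. Given the constraint graph without its tables, such a network is obtained from $O(\log N)$ independent uniformly random patterns, with probability $1-O(1/N)$.

*Proof.* Apply Theorem 2 to the learned constraint graphs of Theorem 1. This gives networks with $\Theta(n)$ neurons and more than $2^n$ fixed points. Consecutive admissible sizes have bounded ratios, so we can choose $n=\Theta(N)$ for which the network has at most $N$ neurons.

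Pad it with isolated neurons of threshold $1$, which always end at $0$. This changes $c$ and $\delta$ only by constant factors. ∎

Up to constant factors, the logarithm of the capacity, the radius and the number of synapses are all optimal.

## VI. The Need for Many Scales

Call a graph a *$c$-expander* if every set $U$ of at most half its vertices has at least $c|U|$ edges leaving it. The *synaptic graph* of a network joins $i$ and $j$ when $W_{ij}\ne0$.

**Theorem 4.** For every $B\ge1$ there is $c>0$ with the following property. Suppose that a $B$-bounded Hopfield network has at least two fixed points, and that all its fixed points have radius at least $r$. Then, for every integer $1\le t\le r$, its synaptic graph has an induced $c$-expander with more than $t/(4B)$ and at most $2t+1$ vertices.

*Proof.* Consider all paths in the Boolean cube that join two distinct fixed points. Choose one whose maximum energy $E^*$ is least.

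Choose a trajectory from each state of this path. For some adjacent states $w,w'$ on the path, the trajectories end at different fixed points. Each of these two trajectories has at least $t$ steps. Otherwise its endpoint would be within distance $t\le r$ of both $w$ and $w'$.

Let $v$ and $v'$ be the states reached after $t$ steps. Both have energy at most $E^*-t$, and they differ on a set $Z$ of at most $2t+1$ neurons. By the choice of $E^*$, every path from $v$ to $v'$ reaches energy at least $E^*$.

Put $\varepsilon=1/(4B)$. Suppose that $Z$ can be partitioned into parts of size at most $\varepsilon t$, with at most $\varepsilon t$ synapses between different parts. Let $\eta_a$ be the energy change caused by flipping only part $a$ in $v$. Flipping any collection of parts changes the energy by the sum of their $\eta_a$, up to an error of at most $B\varepsilon t$.

Flip the parts in increasing order of $\eta_a$, one neuron at a time. Every partial sum of the $\eta_a$ in this order is at most $\max(0,\sum_a\eta_a)$. While a part is being flipped, the energy rises by at most a further $B\varepsilon t$. The resulting path from $v$ to $v'$ has energy at most
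$$\max(E(v),E(v'))+3B\varepsilon t\le E^*-t/4.$$
This is a contradiction, so no such partition exists.

Set $c=\varepsilon/(3\log_2(6/\varepsilon))$. Starting from $Z$, repeatedly split any part of size greater than $\varepsilon t$ that does not induce a $c$-expander, using a cut that violates expansion. Charge $c$ to each vertex on the smaller side.

Since $|Z|\le3t$, each vertex is charged at most $\log_2(6/\varepsilon)$ times. At most $\varepsilon t$ synapses are therefore cut. When the process stops, some part must still have size greater than $\varepsilon t$, and that part induces a $c$-expander. ∎

A large forest of bounded degree is not a $c$-expander. Thus a $B$-bounded network with at least two fixed points and sufficiently large girth has a fixed point whose radius is bounded by a constant depending only on $B$. Expansion of the whole graph does not prevent this. In our construction, each additional level supplies another scale.

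## VII. Future Works

Our networks store a small constant number of bits per neuron. We do not know whether $(1-\varepsilon)N$ bits can be stored, with hidden neurons counted, while every fixed point keeps a linear radius. Algorithm 1 also needs the constraint graph, and it would be useful to learn that graph from examples.

Our results concern zero-temperature dynamics. A natural next question is whether the same architecture, with noisy neurons, reaches the neighborhood of a fixed point quickly from every initial state.

## References

[1] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *PNAS* 79, 1982.

[2] R. McEliece, E. Posner, E. Rodemich and S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inf. Theory* 33, 1987.

[3] D. Amit, H. Gutfreund and H. Sompolinsky, "Spin-glass models of neural networks," *Phys. Rev. A* 32, 1985.

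[4] J. J. Hopfield, D. Feinstein and R. Palmer, "'Unlearning' has a stabilizing effect in collective memories," *Nature* 304, 1983.

[5] J. Bruck and V. Roychowdhury, "On the number of spurious memories in the Hopfield model," *IEEE Trans. Inf. Theory* 36, 1990.

[6] A. H. Salavati and A. Karbasi, "Multi-level error-resilient neural networks with learning," arXiv:1202.2770.

[7] A. Karbasi, A. H. Salavati and A. Shokrollahi, "Convolutional neural associative memories: massive capacity with noise tolerance," arXiv:1407.6513.

[8] A. Mazumdar and A. S. Rawat, "Associative memory using dictionary learning and expander decoding," arXiv:1611.09621.

[9] C. Hillar and N. M. Tran, "Robust exponential memory in Hopfield networks," arXiv:1411.4625.

[10] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states," arXiv:1704.02019.

[11] A. Lucas and D. Krotov, "Sample-efficient learning with dense associative memories," arXiv:2610.27384.

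[12] M. Sipser and D. Spielman, "Expander codes," *IEEE Trans. Inf. Theory* 42, 1996.

[13] D. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory* 42, 1996.

[14] B. Placke, G. Sommers, N. Breuckmann, T. Rakovszky and V. Khemani, "Expansion creates spin-glass order in finite-connectivity models," preprint, 2025.

[15] I. Dinur, S. Evra, R. Livne, A. Lubotzky and S. Mozes, "Locally testable codes with constant rate, distance, and locality," *STOC*, 2022; arXiv:2111.04808.

[16] P. Panteleev and G. Kalachev, "Asymptotically good quantum and locally testable classical LDPC codes," *STOC*, 2022.

[17] A. Lubotzky, R. Phillips and P. Sarnak, "Ramanujan graphs," *Combinatorica* 8, 1988.

[18] A. Marcus, D. Spielman and N. Srivastava, "Interlacing families IV: bipartite Ramanujan graphs of all sizes," *FOCS*, 2015.

[19] A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.* 20, 1991.

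[20] A. Diwan, "Decomposing graphs with girth at least five under degree constraints," *J. Graph Theory* 33, 2000.
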